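# Sharp Convergence Exponents for a Discontinuous Galerkin Method for Optimal Control of the Obstacle Problem on Shape-Regular Tetrahedral Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case convergence exponents of the piecewise linear symmetric interior penalty method for the obstacle problem and its optimal control, when the mesh of a three-dimensional cube is only assumed to be shape regular. We construct fixed $C^\infty$ data whose optimal control is $C^\infty$ and satisfies global quadratic growth. For every $\epsilon\in(0,1/4)$ there is a shape-regular mesh family on which, for each sufficiently large penalty parameter and small $h$, the $L^2$-error of the obstacle problem lies between $ch^{1+\epsilon}$ and $Ch$. On the same meshes, the control error of every discrete local solution lies between $ch^{1/2+\epsilon}$ and $Ch^{1/2}$, for both global and local matching. The meshes are not quasi-uniform, their shape constant depends on $\epsilon$, and the example lacks strict complementarity.

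## 1. Introduction

The obstacle problem is the basic model of a free boundary problem, and its optimal control is the basic model of optimization under a variational inequality. Finite element estimates for the control are usually obtained by taking the square root of an $L^2$-estimate for the state. This article asks how good the two estimates can be when the data are smooth and the mesh is merely shape regular.

Let $\Omega=(0,1)^3$, let $\nu>0$, and let $\Omega_0\subset\subset\Omega$ be open and nonempty. We consider

$$
\begin{cases}
\min\ \frac12\|u-u_d\|^2_{L^2(\widehat\Omega)}+\frac\nu2\|z\|^2_{L^2(\Omega)},\\
\text{subject to } (\nabla u,\nabla(v-u))\ge (z,v-u)\quad\forall v\in\mathcal K,\\
u\in\mathcal K:=\{v\in H^1_0(\Omega): v\ge g\},
\end{cases}\tag{P}
$$

where $\widehat\Omega=\Omega$ (global matching) or $\widehat\Omega=\Omega_0$ (local matching).

Antil, Khandelwal and Rakhimov [1] discretize (P) by the symmetric interior penalty Galerkin (SIPG) method. From the energy estimate of Wang, Han and Cheng [19] they deduce a control error $O(h^{1/2})$ for global matching, and they attribute this low order to the DG boundary conditions. For local matching in dimension $d$ they state an $L^2(\Omega_0)$-error $O(h^{2-d/p})$ for states in $W^{2,p}$, and a control error of almost first order [1, Theorems 5.6 and 5.9]. They emphasize that no restrictive mesh assumption is made. Their proof, however, uses a maximum norm estimate [4] that was established for quasi-uniform meshes.

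Earlier estimates of almost second order for the state do restrict the mesh. Nitsche [15] and Meyer and Thoma [14] need a discrete maximum principle, and the regularized scheme of [10] is analyzed on quasi-uniform meshes. The closest lower bounds are due to Christof and Meyer [5]. Their one-dimensional examples show that $H^2$-regularity of the solution does not give second order in $L^2$. In the example below all data and solutions are smooth, and almost the whole additional order is lost.

For linear equations, pointwise estimates are known on mildly graded meshes [7], and the question whether shape regularity suffices is raised in [8]. Kopteva [11] found a loss of pointwise accuracy on anisotropic meshes.

We fix one set of $C^\infty(\overline\Omega)$ data. For each $\epsilon\in(0,1/4)$ we construct conforming, shape-regular meshes with $O(h^{-3}|\log h|)$ elements and a shape constant depending on $\epsilon$. For every sufficiently large fixed penalty parameter and all small $h$, our contributions are as follows.

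- The obstacle problem satisfies $ch^{1+\epsilon}\le\|u-u_h\|_{L^1(\Omega_0)}\le\|u-u_h\|_{L^2(\Omega)}\le Ch$ (Theorem 5.3). The Poisson problem with the same exact solution has $L^2$-error $O(h^2)$ on the same meshes.
- The optimal control $\tilde z$ is smooth and has global quadratic growth. Nevertheless, *every* discrete local solution satisfies $ch^{1/2+\epsilon}\le\|\tilde z-z_h\|_{L^2(\Omega)}\le Ch^{1/2}$, for both choices of $\widehat\Omega$ (Theorem 5.5).
- Consequently, the exponent $1/2$ of [1, Theorem 5.8] is optimal over shape-regular tetrahedral meshes, and the improved local estimates need an additional hypothesis. In [1] these estimates assume a $C^{1,1}$ boundary in order to obtain $u\in W^{2,p}$. We use the cube, which can be triangulated exactly, and our state is smooth up to the boundary.

The meshes contain spirals of flat tetrahedra that act as chains of levers. Each spiral amplifies a local error of size $h^2$ into a spike of depth almost $h$. The spikes do not affect the $L^2$-rate of a linear problem. Here they hit the obstacle and lift the whole discrete state.

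Several ingredients have predecessors. Nearly flat elements are known to impose linear constraints on nodal values [12]. Geometrically layered meshes are used for other counterexamples in [16, 20]. The amplified mode is a discrete analogue of De Giorgi's unbounded finite energy solution of an elliptic system [6].

Section 2 recalls the regularity theory, and Section 3 constructs the data. Section 4 describes the discretization and the spiral refinement. The lower bounds are proved in Section 5, and Section 6 concludes. Two standard arguments are given in Appendix A.

## 2. Preliminaries and regularity results

We write $(\cdot,\cdot)_D$ and $\|\cdot\|_D$ for the inner product and norm of $L^2(D)$, and omit $D$ when $D=\Omega$. Let $S(z)$ be the solution of the variational inequality in (P), and let $F(z)$ be the cost of $(S(z),z)$.

The next result follows from the Lewy–Stampacchia inequality and $H^2$-regularity on convex domains; see [17, Chapter 5].

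**Theorem 2.1.** *Let $g\in H^2(\Omega)\cap H^1_0(\Omega)$ and $z\in L^2(\Omega)$. Then $y:=S(z)-g$ satisfies $\|y\|_{H^2(\Omega)}\le C\|z+\Delta g\|$. The multiplier $\zeta:=-\Delta S(z)-z$ satisfies $\zeta\ge0$ and $\zeta y=0$ a.e.*

## 3. The example and its quadratic growth

Let $G$ be the Dirichlet Green's function of $\Omega$ with a pole $x^*\in\Omega_0$. By odd reflection, $G$ is smooth on $\overline\Omega\setminus\{x^*\}$. Let $\Theta$ be a smooth convex function with $\Theta(t)=0$ for $t\le-1$ and $\Theta(t)=t$ for $t\ge1$. Set

$$
q(x):=\frac1{12}\sum_i x_i^2+\frac1{24}\sum_{i<j}(x_i-x_j)^2-M_0,\qquad g:=q+\Theta(-G-q).
$$

We take $M_0$ so large that $-G-q\ge1$, and hence $g=-G$, outside a compact subset of $\Omega_0$. Near $x^*$ we have $g=q$. Thus $g\in C^\infty(\overline\Omega)\cap H_0^1(\Omega)$. Since $\Delta q=1$,

$$\Delta g=1-\Theta'+\Theta''\,|\nabla(G+q)|^2\ge0 .$$

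Fix a closed axis-parallel cube $\Omega_1\subset\Omega_0$ on which $g=q$, and define

$$\tilde z:=-\Delta g,\qquad u_d:=g-1-\nu\Delta\tilde z .$$

Then $\tilde z\in C_c^\infty(\Omega_0)$, $\tilde z\le0$, and $\tilde z=-1$ on $\Omega_1$. Moreover, $S(\tilde z)=g$ with multiplier zero. These data are used throughout.

The quadratic growth property assumed in the error analysis of [1, 14] (see also [13]) holds globally for them.

**Proposition 3.1.** *For both choices of $\widehat\Omega$ and all $z\in L^2(\Omega)$,*
$$F(z)\ge F(\tilde z)+\tfrac\nu2\|z-\tilde z\|^2 .$$

*Proof.* With $y,\zeta\ge0$ from Theorem 2.1, we have $-\Delta y=z-\tilde z+\zeta$. Hence

$$(g-u_d,y)_{\widehat\Omega}=(1,y)_{\widehat\Omega}-\nu(\tilde z,z-\tilde z+\zeta).$$

Expanding the squares gives

$$F(z)-F(\tilde z)=\tfrac12\|y\|_{\widehat\Omega}^2+(1,y)_{\widehat\Omega}-\nu(\tilde z,\zeta)+\tfrac\nu2\|z-\tilde z\|^2,$$

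and every term on the right is nonnegative. ∎

## 4. Discretization

### 4.1. The discrete problem

Let $\mathcal T_h$ belong to a shape-regular family of conforming tetrahedral meshes with element diameters at most $\sqrt3h$. Let $\mathcal V_h$ be the space of discontinuous piecewise affine functions, and let $I_h$ be the nodal interpolant. With the usual jumps and averages on faces $e$ of diameter $h_e$, the SIPG form is $\mathcal A=\mathcal B+\eta\mathcal J$, where

$$
\begin{aligned}
\mathcal B(v,v')&=(\nabla_hv,\nabla_hv')-\sum_e\int_e\big(\{\nabla v\}\cdot[v']+\{\nabla v'\}\cdot[v]\big),\\
\mathcal J(v,v')&=\sum_e h_e^{-1}\int_e[v]\cdot[v'] .
\end{aligned}
$$

Put $\|v\|_h^2=\|\nabla_hv\|^2+\mathcal J(v,v)$. The seminorm $|v|_{h,D}$ uses only the elements in $D$ and the faces interior to $D$.

We use the following standard facts [2]. For $\eta\ge\eta_0\ge1$, $v,v'\in\mathcal V_h$ and $\varphi\in H^2(\Omega)\cap H^1_0(\Omega)$,

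$$
\begin{gathered}
2\mathcal A(v,v)\ge\|\nabla_hv\|^2+\eta\mathcal J(v,v),\qquad |\mathcal B(v,v')|\le C\|v\|_h\|v'\|_h,\\
\mathcal A(\varphi,v)=(-\Delta\varphi,v),\qquad|\mathcal A(\varphi-I_h\varphi,v)|\le Ch|\varphi|_{H^2}\|v\|_h .
\end{gathered}\tag{4.1}
$$

For piecewise $H^1$ functions $v$ and cubes $Q$ that are unions of elements, we also have [3]

$$\|v\|\le C\|v\|_h,\qquad \min_{b\in\mathbb R}\|v-b\|_Q\le C\operatorname{diam}(Q)\,|v|_{h,Q}.\tag{4.2}$$

Here $C$ and $\eta_0$ depend only on the shape constant.

Let $\{\phi_i\}$ be the nodal basis of $\mathcal V_h$, with one function for each element and each of its vertices. Let $x^i$ be the vertex of $\phi_i$, and write $v=\sum v_i\phi_i$. As in [1], the constraint is imposed at all nodes. Thus $u_h=S_h(z)$ is characterized by

$$w_i\ge0,\qquad\zeta_i\ge0,\qquad w_i\zeta_i=0\quad\text{for all }i,\tag{4.3}$$

where

$$w:=u_h-I_hg,\qquad\zeta_h(v):=\mathcal A(u_h,v)-(z,v),\qquad\zeta_i:=\zeta_h(\phi_i).$$

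For a closed set $D$, we denote by $\zeta_h(D)$ the sum of the $\zeta_i$ with $\operatorname{supp}\phi_i\subset D$.

The discrete control problem is

$$\min_{z\in L^2(\Omega)}F_h(z):=\tfrac12\|S_h(z)-u_d\|_{\widehat\Omega}^2+\tfrac\nu2\|z\|^2 .\tag{4.4}$$

The next two lemmas are versions of known results [9, 19, 18] and are proved in Appendix A.

**Lemma 4.1.** *If $\eta\ge\eta_0$ and $\|z-\tilde z\|\le1$, then $u_h=S_h(z)$ satisfies*
$$\|S(z)-u_h\|_h^2+\eta\mathcal J(u_h,u_h)\le Ch^2,$$
*with $C$ independent of $\eta$ and $z$.*

**Lemma 4.2.** *Problem (4.4) has a solution. Every local solution $z_h$ belongs to $\mathcal V_h$. With $u_h=S_h(z_h)$ and $\Lambda_h(v):=(u_h-u_d,v)_{\widehat\Omega}+\nu\mathcal A(z_h,v)$, it satisfies*

$$\Lambda_h(\phi_i)\,w_i=0,\qquad z_{h,i}\,\zeta_i=0,\qquad \Lambda_h(\phi_i)\,z_{h,i}\le0\quad\text{for all }i.\tag{4.5}$$

### 4.2. The Kuhn mesh

For $1/h\in\mathbb N$, the planes $x_i\in h\mathbb Z$ and $x_i-x_j\in h\mathbb Z$ cut $\Omega$ into congruent *Kuhn tetrahedra*, six in each cube of side $h$. The polynomial $q$ was chosen so that SIPG has no nodal consistency error on this mesh.

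**Lemma 4.3.** *Suppose that an element $T$ and its four neighbors are Kuhn tetrahedra contained in $\Omega_1$. Then $\mathcal A(I_hg,\phi)=(\tilde z,\phi)$ for each basis function $\phi$ of $T$.*

*Proof.* We have $q+M_0=\sum_\alpha\alpha^2/(12|\nabla\alpha|^2)$, where $\alpha$ runs over the six linear forms $x_i$ and $x_i-x_j$, $i<j$. The function $I_h(\alpha^2)$ is the one-dimensional interpolant in the variable $\alpha$. Its normal derivative increases by $2h|\nabla\alpha|$ across each plane $\alpha\in h\mathbb Z$.

A face $e$ of $T$ in such a plane has area $3|T||\nabla\alpha|/h$. Hence $|e|\,[\nabla I_hq]=-|T|/2$ on every face of $T$. Since $\int_e\{\phi\}=|e|/6$ on three faces and vanishes on the fourth, integration by parts gives

$$\mathcal A(I_hg,\phi)=\sum_{e\subset\partial T}\int_e[\nabla I_hq]\{\phi\}=-|T|/4=(\tilde z,\phi).\qquad∎$$

### 4.3. A spiral refinement

Fix $\lambda\in(1,6/5)$, and put $s=\lambda^2+\lambda+1$ and $\rho_\lambda=\lambda(\lambda+1)/s\in(2/3,3/4)$. For $\rho$ near $\rho_\lambda$, define

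$$
a=\frac{\rho^2}{(1+\lambda)\rho-\lambda},\qquad
(\beta_0,\beta_1,\beta_2,\beta_3)=\big(\rho^3,\ \rho^2(a-\rho),\ a\rho(1-\rho),\ 1-a\rho\big).
$$

Direct substitution gives

$$\sum_j\beta_j=1,\qquad\beta_1=\lambda\beta_2,\qquad\tau:=\beta_0-\lambda\beta_1=a\rho s(\rho-\rho_\lambda).$$

At $\rho=\rho_\lambda$ we have

$$a=\frac{(1+\lambda)^2}{s}\in\Big(1,\frac43\Big),\qquad\beta_3=\frac{1+\lambda-\lambda^3}{s^2}>0,\qquad\beta_2=\frac{\lambda(1+\lambda)^3}{s^3}>\lambda\beta_3 .$$

We always take $\rho\in(\rho_\lambda,3/4)$ close to $\rho_\lambda$. Then $\tau>0$ is small, while the $\beta_j$ and $\beta_2-\lambda\beta_3$ stay bounded away from zero.

Choose $\vartheta\in(0,\pi)$ with $2\cos\vartheta=1-a$, and set

$$\hat p_k=\rho^k\big(\cos k\vartheta,\ \sin k\vartheta,\ (-1)^k\big).$$

The polynomial

$$t^4-\sum_{j=0}^3\beta_jt^j=(t-1)(t+\rho)(t^2-2\rho t\cos\vartheta+\rho^2)$$

has the four distinct roots $1,-\rho,\rho e^{\pm i\vartheta}$. Hence $\hat p_0,\dots,\hat p_3$ are affinely independent, by the Vandermonde determinant, and $\hat p_{k+4}=\sum_j\beta_j\hat p_{k+j}$.

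Given a Kuhn tetrahedron $K$, map $\hat p_0,\dots,\hat p_3$ affinely to its corners, and let $p_k$ be the image of $\hat p_k$. We denote simplices by the indices of their vertices. For a continuous function $v$, define

$$d_k(v):=v(p_{k+4})-\sum_{j=0}^3\beta_jv(p_{k+j}),\qquad t_k(v):=d_{k+1}(v)-\lambda d_k(v).$$

Both functionals vanish on affine functions, and

$$t_k(v)=v(p_{k+5})+\lambda\beta_0v(p_k)-\tau v(p_{k+1})-(\beta_2-\lambda\beta_3)v(p_{k+3})-(\lambda+\beta_3)v(p_{k+4}).\tag{4.6}$$

The *spiral refinement of depth $n$* of $K$ is built in two stages.

1. For $k=0,\dots,n$, split $T_k=[k,k+1,k+2,k+3]$ into four tetrahedra at its interior point $p_{k+4}$. One of them is $T_{k+1}$. We call the result the *stacked partition*.
2. For $k=0,\dots,n-1$, let $W_k=[k,k+1,k+3,k+4]\cup[k+1,k+3,k+4,k+5]$. By (4.6), the segment $[k,k+5]$ crosses the interior of the common face $[k+1,k+3,k+4]$. Thus $W_k$ is a convex bipyramid. Replace its two tetrahedra by the three tetrahedra around $[k,k+5]$.

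The $W_k$ have disjoint interiors, and their boundary faces are unchanged. We therefore obtain a conforming partition of $K$ into $4n+4$ tetrahedra that does not subdivide $\partial K$. The flat element $[k,k+3,k+4,k+5]$ has volume $\tau|W_k|/(1+\lambda\beta_0)$.

The indices of the vertices of an element differ by at most five. The shift $\hat p_k\mapsto\hat p_{k+1}$ is a similarity, so only finitely many shapes occur before the affine map is applied. Hence the shape constant depends on $\lambda$ and $\rho$, but not on $n$. Elements of $K$ containing $p_k$ have diameter comparable to $\rho^k\operatorname{diam}K$.

**Lemma 4.4.** *Let $K$ be a Kuhn tetrahedron of a unit cube, refined with depth $n$, and let $\tau$ be small. For continuous piecewise affine $U,v$ with $v=0$ on $\partial K$,*

$$\int_K\nabla U\cdot\nabla v=\sum_{k=0}^n\kappa_k\rho^kd_k(U)d_k(v)+\sum_{k=0}^{n-1}\kappa_k'\rho^kt_k(U)t_k(v).$$

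*Here $c\le\kappa_k\le C$ and $\kappa'_k\ge c/\tau$, with $c,C>0$ depending only on $\lambda$.*

*Proof.* Let $v^\circ$ be the function on the stacked partition with the same nodal values as $v$. Let $\psi_k$ be the hat function of $p_{k+4}$ on the four-element split of $T_k$. Then $U^\circ$ is the sum of an affine function and $\sum_kd_k(U)\psi_k$.

The function $\psi_k$ vanishes on $\partial T_k$, and all earlier $\psi_j$ are affine on $T_k$. These functions are therefore orthogonal in energy to each other and to affine functions. So $\int_K\nabla U^\circ\cdot\nabla v^\circ$ equals the first sum, with $\kappa_k=\rho^{-k}\|\nabla\psi_k\|_K^2$. The stacked partition does not degenerate as $\tau\to0$, which gives the bounds on $\kappa_k$.

The symmetric form $\int_{W_k}(\nabla U\cdot\nabla v-\nabla U^\circ\cdot\nabla v^\circ)$ depends on five nodal values of each function. It vanishes when the values of $U$ are affine, because $v-v^\circ=0$ on $\partial W_k$. The affine values form the kernel of $t_k$, so the form is a multiple of $t_k(U)t_k(v)$.

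To bound this multiple, take the value one at $p_{k+5}$ and zero at the other four vertices. The stacked energy on $W_k$ is at most $C\rho^k$. The flat element alone has energy

$$\frac{|[k,k+3,k+4]|^2}{9\,|[k,k+3,k+4,k+5]|}\ge\frac{c\rho^k}{\tau}.\qquad∎$$

## 5. The error analysis

### 5.1. Amplification along a spiral

For small $\tau$, Lemma 4.4 forces $d_{k+1}\approx\lambda d_k$. This growth has bounded energy as long as $\lambda^2\rho<1$. The next lemma shows that a constant load excites it, and that it persists for SIPG with a penalty parameter independent of the depth.

**Lemma 5.1.** *Let $\theta\in(0.99,1)$. There are parameters $\lambda,\rho$ and constants $c_0,\sigma,\eta_1>0$ such that the following holds for all $n\ge1$ and $\eta\ge\eta_1$.*

*Let $K$ be a Kuhn tetrahedron of a unit cube, refined with depth $n$ and lying in the interior of a conforming mesh. Let $U$ be a discontinuous piecewise affine function such that*

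*(i) at each corner of $K$, the nodal values of $U$ from all adjacent elements differ by at most $\sigma$;*

*(ii) $|\mathcal A(U,\phi)-\int\phi|\le\sigma\theta^k\rho^{k/2}$ for every basis function $\phi$ with vertex $p_k$, $4\le k\le n+4$.*

*Let $\bar U$ be the continuous function obtained by averaging the nodal values of $U$ at each vertex. Let $L$ be its affine interpolant at the corners of $K$. Then*

$$\bar U(p_{n+4})-L(p_{n+4})\ge c_0\theta^n\rho^{-n/2}.$$

*Proof.* The quantity $\lambda^2\rho_\lambda$ equals $2/3$ at $\lambda=1$ and exceeds $1$ at $\lambda=6/5$. Fix $\lambda\in(1,6/5)$ with $\theta^2<\lambda^2\rho_\lambda<1$. For small $\tau$, the number $\mu:=\lambda\sqrt\rho$ stays in a compact subinterval of $(\theta,1)$.

In this proof, $c$ and $C$ depend only on $\theta$ and $\lambda$, while $c_\tau$ and $C_\tau$ may also depend on $\tau$. We choose $\tau$ first, and then $\sigma\le1$ and $\eta_1$.

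Let $j_k$ be $\rho^{k/2}$ times the largest difference between nodal values of $U$ at $p_k$. Set

$$D_k:=\rho^{k/2}d_k(\bar U)\quad(0\le k\le n),\qquad m_k:=\theta^k+\max_{0\le i\le n}\theta^{(k-i)^+}|D_i|\quad(k\ge0).$$

Then $\theta m_k\le m_{k+1}\le m_k$, and $|D_i|\le m_k$ for $i\ge k$.

Let $\phi$ have vertex $p_k$ with $k\ge4$. The functional $\mathcal B(\cdot,\phi)$ annihilates affine functions. Since $\phi$ vanishes on the face opposite $p_k$, it involves only nodal values at the $p_i$ with $|i-k|\le5$, with coefficients bounded by $C_\tau\rho^k$. Hence

$$|\mathcal B(U-\bar U,\phi)|\le C_\tau\rho^{k/2}\sum_{|i-k|\le5}j_i,\qquad|\mathcal B(\bar U,\phi)|\le C_\tau\rho^{k/2}m_k.\tag{5.1}$$

For the second bound, subtract the affine interpolant of $\bar U$ at the first four of these vertices. By the definition of $d_i$, the remaining values are bounded by $\sum_{|i-k|\le5}|d_i(\bar U)|$.

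**Step 1: the jumps are small.** Fix $k$, and put $\omega_i=0.99^{2|i-k|}$ and $X^2=\sum_{i=0}^{n+4}\omega_ij_i^2$. Let $v$ have the nodal values of $\omega_i(U-\bar U)$ at $p_i$ for $i\ge4$, and the value zero at all other nodes.

Consider a face $e$ with a vertex interior to $K$. Let $\mathbf b\in\mathbb R^3$ contain the scalar jumps of $U$ at its vertices. The mass matrix of $e$ is $|e|\mathbf M/12$, where $\mathbf M$ has eigenvalues $1,1,4$. The three weights on $e$ lie in an interval $[\omega,9\omega/8]$, since $0.99^{-10}<9/8$. Therefore

$$\mathbf b^{\mathsf T}\mathbf M\operatorname{diag}(\omega_i)\mathbf b\ge\tfrac12\omega|\mathbf b|^2 .$$

The corner terms, which are omitted from $v$, affect boundedly many faces. By (i), they change this expression by at most $C\omega_0\sigma|\mathbf b|$. The elements around an interior vertex are connected through faces containing that vertex. Summation and Young's inequality thus give

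$$\mathcal J(U,v)\ge c_\tau X^2-C_\tau\omega_0\sigma^2 .$$

By (ii), $|\mathcal A(U,\phi)|\le C\rho^{i/2}m_i$ when $\phi$ has vertex $p_i$. Also $m_i\le\theta^{-|i-k|}m_k$ and $\theta>0.99$, so $\sum_i\omega_im_i^2\le Cm_k^2$. With (5.1), this yields

$$\eta\mathcal J(U,v)=\mathcal A(U,v)-\mathcal B(U,v)\le C_\tau(X^2+Xm_k).$$

Since $\omega_0\le m_k^2$, we conclude for large $\eta$ that

$$j_k\le X\le C_\tau(\sigma+\eta^{-1})\,m_k.\tag{5.2}$$

**Step 2: an approximate recurrence.** For $0\le k\le n$, let $\Phi_k$ be the continuous piecewise affine function that vanishes outside the interior of $K$ and satisfies

$$d_i(\Phi_k)=0\quad(i<k),\qquad d_i(\Phi_k)=\lambda^i\quad(k\le i\le n).$$

Then $\Phi_k(p_i)=0$ for $i<k+4$, and $0\le\Phi_k(p_i)\le C\lambda^i$. Consequently,

$$0\le\int\Phi_k\le C\sum_{i\ge k}\lambda^i\rho^{3i}\le C\mu^km_k .$$

We also have $\int\Phi_0\ge c$, because $\Phi_0(p_4)=1$ and $[0,1,2,4]$ is an element.

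Since $\Phi_k$ has no jumps, $\mathcal A(U,\Phi_k)=\int_K\nabla\bar U\cdot\nabla\Phi_k+\mathcal B(U-\bar U,\Phi_k)$. Expand $\Phi_k$ in the nodal basis and use (ii), (5.1) and (5.2). For small $\sigma$ and large $\eta_1$ we obtain

$$\Big|\int_K\nabla\bar U\cdot\nabla\Phi_k-\int\Phi_k\Big|\le C_\tau(\sigma+\eta^{-1})\sum_{i\ge k}\mu^im_i\le\tau\mu^km_k .$$

On the other hand, Lemma 4.4 gives

$$\int_K\nabla\bar U\cdot\nabla\Phi_k=\sum_{i=k}^n\kappa_i\mu^iD_i+\kappa'_{k-1}\rho^{-1}\mu^k(D_k-\mu D_{k-1}),$$

where the last term is absent for $k=0$. Therefore

$$|D_k-\mu D_{k-1}|\le C\tau m_k\quad(1\le k\le n),\qquad\sum_{i=0}^n\kappa_i\mu^iD_i\ge c-\tau m_0.\tag{5.3}$$

**Step 3: growth.** Iterating the first inequality of (5.3) gives $|D_i-\mu^{i-k}D_k|\le C\tau m_k$ for $k\le i\le n$. For small $\tau$, it follows that

$$m_k\le2\Big(\theta^k+\max_{i\le k}\theta^{k-i}|D_i|\Big)\qquad(0\le k\le n).\tag{5.4}$$

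The second inequality of (5.3) now implies

$$D_0\sum_{i=0}^n\kappa_i\mu^{2i}\ge c-C\tau(1+|D_0|).$$

The sum lies between two positive constants. Hence $D_0\ge c_0>0$ for small $\tau$, with $c_0$ independent of $\tau$.

Suppose that $k<n$ and $D_i\ge\theta D_{i-1}$ for $1\le i\le k$. Then (5.4) gives $m_k\le2(1+c_0^{-1})D_k$. By (5.3),

$$D_{k+1}\ge(\mu-C\tau)D_k\ge\theta D_k$$

for small $\tau$. By induction, $D_k\ge c_0\theta^k$ for all $k\le n$.

Finally, $\bar U-L$ vanishes at the corners, and all $\beta_j$ and $d_k(\bar U)$ are positive. Hence $\bar U-L$ is nonnegative at every $p_k$, and it is at least $d_n(\bar U)=\rho^{-n/2}D_n$ at $p_{n+4}$. ∎

### 5.2. The lower bound for the obstacle problem

Fix $\epsilon\in(0,1/4)$. Choose $\theta\in(0.99,1)$ with $\theta\ge(3/4)^{\epsilon/6}$, and take $\lambda,\rho,\sigma$ from Lemma 5.1. For large $1/h\in\mathbb N$, let $n$ be the largest integer with $\rho^{n/2}\ge h^{1-2\epsilon/3}$. Since $\theta\ge\rho^{\epsilon/6}$,

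$$\theta^n\ge h^{\epsilon/3},\qquad\theta^n\rho^{n/2}\ge h^{1-\epsilon/3},\qquad h^2\theta^n\rho^{-n/2}\ge ch^{1+\epsilon}.\tag{5.5}$$

Put $\ell=h\lceil h^{-3/4}\rceil$, so that $h^{1/4}\le\ell\le2h^{1/4}$. A *block* is a cell of the lattice $2\ell\mathbb Z^3$ contained in $\Omega_1$. Divide each block into a left and a right half by a plane orthogonal to the $x_1$-axis.

**The mesh $\mathcal T_h$** is obtained from the Kuhn mesh by applying the spiral refinement of depth $n$ to every Kuhn tetrahedron in the left half of every block.

These meshes are conforming and shape regular uniformly in $h$. They have $O(h^{-3}|\log h|)$ elements, with diameters between $ch^3$ and $\sqrt3h$. From now on, constants may depend on $\epsilon$ and the data.

**Proposition 5.2.** *There is $\eta_\epsilon\ge\eta_0$ with the following property. Let $\eta\ge\eta_\epsilon$ and $M>0$, and let $h$ be sufficiently small depending on $M$. Suppose that $u_h=S_h(z)$ satisfies*

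$$\|z-\tilde z\|^2+\zeta_h(\Omega_1)\le Mh.\tag{5.6}$$

*Then at least three quarters of the refined Kuhn tetrahedra $K$ satisfy*

$$\int_K(u_h-I_hg)\ge ch^{4+\epsilon}.\tag{5.7}$$

*Proof.* There are at least $c_1h^{-3}$ refined Kuhn tetrahedra. By (5.6), all but at most one eighth of them satisfy

$$\|z-\tilde z\|_K^2+\zeta_h(K)\le 8Mh^4/c_1 .$$

A corner at which two nodal values of $u_h$ differ by more than $\sigma h^2$ lies on a face that contributes at least $ch^5$ to $\mathcal J(u_h,u_h)$. By Lemma 4.1, at most $C\eta^{-1}h^{-3}$ refined tetrahedra have such a corner, with $C$ independent of $\eta$ and $M$. Choose $\eta_\epsilon\ge\max\{\eta_0,\eta_1\}$ so that this excludes at most another eighth.

Let $K$ be one of the remaining tetrahedra, and rescale by $U(x)=-h^{-2}u_h(hx)$. Hypothesis (i) of Lemma 5.1 holds. Since $\tilde z=-1$ on $K$, the left side of hypothesis (ii) for a basis function at $p_k$ equals, in the original variables,

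$$h^{-3}\big|(z-\tilde z,\phi)+\zeta_h(\phi)\big|\le C_M\big(h^{1/2}\rho^{3k/2}+h\big).$$

By (5.5), this is at most $\sigma\theta^k\rho^{k/2}$ for all $k\le n+4$ once $h$ is small.

Let $\bar u_h$ be the nodal average of $u_h$, and let $L$ be its affine interpolant at the corners of $K$. Lemma 5.1, (5.5) and the constraint at $p_{n+4}$ give

$$L(p_{n+4})\ge\bar u_h(p_{n+4})+ch^{1+\epsilon}\ge g(p_{n+4})+ch^{1+\epsilon}.$$

On $K$, the obstacle differs from its affine interpolant at the corners by $O(h^2)$. Hence $\bar u_h-g\ge ch^{1+\epsilon}$ at some corner, with a smaller $c$. All nodal values of $w=u_h-I_hg$ at that corner are then at least $ch^{1+\epsilon}-\sigma h^2$. An element of $K$ at that corner has volume at least $ch^3$, and $w\ge0$. This proves (5.7). ∎

In the rest of this section $\eta\ge\eta_\epsilon$ is fixed, and constants may depend on it.

**Theorem 5.3 (Error for the obstacle problem).** *For the data of Section 3, the meshes $\mathcal T_h$ above, $\eta\ge\eta_\epsilon$ and all sufficiently small $h$,*

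$$ch^{1+\epsilon}\le\|S(\tilde z)-S_h(\tilde z)\|_{L^1(\Omega_0)}\le\|S(\tilde z)-S_h(\tilde z)\|_{L^2(\Omega)}\le Ch .$$

*Proof.* The upper bound follows from Lemma 4.1 and (4.2). Let $u_h=S_h(\tilde z)$. Since $\tilde z\le0$ and $\tilde z=-1$ on $\Omega_1$, (4.1) and Lemma 4.1 give

$$\zeta_h(\Omega_1)\le-\zeta_h(I_h\tilde z)=-\mathcal A(u_h-g,I_h\tilde z)\le Ch .$$

So Proposition 5.2 applies. Summing (5.7) gives $\int_{\Omega_1}(u_h-I_hg)\ge ch^{1+\epsilon}$. The claim follows from $S(\tilde z)=g$ and $\|g-I_hg\|\le Ch^2$. ∎

If the constraint is removed, the exact solution is still $g$. The standard duality argument [2] then gives an $L^2$-error $O(h^2)$ on $\mathcal T_h$.

### 5.3. The lower bound for the control: global and local matching

Let $z_h$ be any local solution of (4.4), and put $r=z_h-\tilde z$ and $E=\|r\|$. By consistency and the definition of $u_d$, for all $v\in\mathcal V_h$,

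$$\mathcal A(w,v)=(r,v)+\zeta_h(v)+\mathcal A(g-I_hg,v),\tag{5.8}$$

$$\Lambda_h(v)=(1+u_h-g,v)_{\widehat\Omega}+\nu\mathcal A(r,v).\tag{5.9}$$

For small $h$ we have $1+u_h-g\ge1+I_hg-g\ge1/2$.

**Lemma 5.4.** *For small $h$, every local solution satisfies $E^2+\zeta_h(\Omega_1)\le Ch$.*

*Proof.* Testing (5.8) with $w$ and using (4.3) gives $\|w\|_h\le C(E+h)$. By (4.5), $\Lambda_h(z_h)\le0$, so

$$\nu\mathcal A(z_h,z_h)\le\|u_h-u_d\|\,\|z_h\|\le C(1+E)^2 .$$

Moreover, $\Lambda_h(w)=0$ and (5.9) give $\mathcal A(r,w)\le0$. Testing (5.8) with $r_h=z_h-I_h\tilde z$ therefore yields

$$(r,r_h)+\zeta_h(r_h)\le\mathcal A(w,\tilde z-I_h\tilde z)-\mathcal A(g-I_hg,r_h)\le Ch(1+E).$$

Here $(r,r_h)\ge E^2-Ch^2E$. By (4.5), $\zeta_h(r_h)=-\zeta_h(I_h\tilde z)\ge\zeta_h(\Omega_1)$. Young's inequality completes the proof. ∎

Thus the spikes lift the discrete state in the left halves of the blocks. Optimality pulls it toward the obstacle in the right halves, and the control has to produce the resulting curvature.

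**Theorem 5.5 (Error for the control).** *Consider the data of Section 3 and the meshes $\mathcal T_h$ above. Let $\eta\ge\eta_\epsilon$, and let $\widehat\Omega=\Omega$ or $\widehat\Omega=\Omega_0$. For all sufficiently small $h$, every local solution $z_h$ of (4.4) satisfies*

$$ch^{1/2+\epsilon}\le\|\tilde z-z_h\|_{L^2(\Omega)}\le Ch^{1/2}.$$

*Proof.* The upper bound is contained in Lemma 5.4. For the lower bound we may assume $E\le c_2\ell^2$, where $c_2\le1$ is a small constant chosen below. Otherwise $E\ge c_2h^{1/2}$ and there is nothing to prove.

**Step 1: choice of a block.** Write $w=y+\xi$ with $y=S(z_h)-g$. Theorem 2.1 and Lemma 4.1 give $\|y\|_{H^2(\Omega)}\le CE$ and $\|\xi\|_h\le Ch$. There are at least $c\ell^{-3}$ blocks. Hence at least three quarters of them satisfy

$$\|r\|_Q+|y|_{H^2(Q)}\le CE\ell^{3/2},\qquad|\xi|_{h,Q}\le Ch\ell^{3/2}.\tag{5.10}$$

By Lemma 5.4, Proposition 5.2 applies. So in at least half of the blocks, at least half of the refined Kuhn tetrahedra satisfy (5.7). Fix a block $Q$ with both properties.

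Approximate $y$ on $Q$ by an affine function, and approximate $\xi$ by a constant using (4.2). We obtain an affine function $L$ with

$$\|w-L\|_Q+\ell\,|w-L|_{h,Q}\le C\delta\ell^{3/2},\qquad\delta:=\ell^2E+\ell h.\tag{5.11}$$

Put $H=\max_Q|L|$. Then

$$\|w\|_Q+\ell\,|w|_{h,Q}\le C(H+\delta)\ell^{3/2},\qquad ch^{1+\epsilon}\le\ell^{-3}\int_Qw\le C(H+\delta).\tag{5.12}$$

**Step 2: stationarity in the unrefined half.** Let $B_t$ be the ball of radius $t$ about the center of the right half of $Q$. Take $\chi\in C_c^\infty(B_{\ell/4})$ with $0\le\chi\le1$, $\chi=1$ on $B_{\ell/8}$, and $|D^m\chi|\le C\ell^{-m}$ for $m=1,2$. Put $\chi_i=\chi(x^i)$ and $v=\sum_i\chi_iw_i\phi_i\ge0$.

By (4.5), $\Lambda_h(v)=0$. On $Q$, the function $r=z_h+1$ is piecewise affine. Hence (5.9) gives

$$\frac1{2\nu}\int v\le-\mathcal A(v,r)=-\sum_i\chi_ir_i\,\mathcal A(w,\phi_i)-\sum_ir_i\,\mathcal A(v-\chi_iw,\phi_i).\tag{5.13}$$

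Only nodes within distance $Ch$ of $B_{\ell/4}$ contribute. At these nodes, Lemma 4.3 gives $\mathcal A(w,\phi_i)=(r,\phi_i)+\zeta_i$. Also $r_i\zeta_i=\zeta_i\ge0$ by (4.5). Since $\sum_ih^3r_i^2\le C\|r\|_Q^2$, the first term on the right of (5.13) is at most $C\|r\|_Q^2$.

For the second term, let $\mathcal N_i$ be the union of the element of $\phi_i$ and its four neighbors. The nodal values of $v-\chi_iw$ on $\mathcal N_i$ are

$$(\chi_j-\chi_i)w_j=w_i\nabla\chi(x^i)\cdot(x^j-x^i)+O\big(h^2\ell^{-2}|w_i|+h\ell^{-1}|w_j-w_i|\big).$$

The leading term is affine in $x^j$, so $\mathcal A(\cdot,\phi_i)$ annihilates it. By scaling,

$$|\mathcal A(\phi_j,\phi_i)|\le Ch,\qquad|w_i|\le Ch^{-3/2}\|w\|_{\mathcal N_i},\qquad|w_j-w_i|\le Ch^{-1/2}|w|_{h,\mathcal N_i}.$$

Therefore

$$|\mathcal A(v-\chi_iw,\phi_i)|\le Ch^{3/2}\big(\ell^{-2}\|w\|_{\mathcal N_i}+\ell^{-1}|w|_{h,\mathcal N_i}\big).$$

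Insert this in (5.13), and use the Cauchy–Schwarz inequality, (5.10) and (5.12). We find

$$\ell^{-3}\int v\le CE^2+CE\ell^{-2}(H+\delta)\le Cc_2(H+\delta).\tag{5.14}$$

**Step 3: conclusion.** For small $h$ we have $v=w$ on $B_{\ell/16}$. Equivalence of norms on affine functions, (5.11) and (5.14) give

$$H\le C\ell^{-3}\int_{B_{\ell/16}}|L|\le C\ell^{-3}\int v+C\delta\le Cc_2H+C\delta .$$

Choose $c_2$ so that $Cc_2\le1/2$. Then $H\le C\delta$, and (5.12) yields

$$ch^{1+\epsilon}\le\delta\le C\big(h^{1/2}E+h^{5/4}\big).$$

Since $\epsilon<1/4$, it follows that $E\ge ch^{1/2+\epsilon}$ for small $h$. ∎

**Remark 5.6.** Theorems 5.3 and 5.5 also hold for conforming piecewise linear elements. In the proofs, let the $\phi_i$ be the interior hat functions and let $\mathcal N_i$ be their supports. All jumps vanish, so Step 1 of Lemma 5.1 is not needed, and Lemma 4.3 carries over by summation. The loss of order is therefore not caused by weakly imposed boundary conditions.

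**Remark 5.7.** Theorem 5.3 also holds when the obstacle is the quadratic polynomial $q$, which is negative on $\partial\Omega$. Since $g\ge q$, the exact state for the load $\tilde z$ is still $g$, with multiplier zero. The proof of Lemma 4.1 applies for this load, and Proposition 5.2 uses the obstacle only on $\Omega_1$, where $q=g$.

## 6. Conclusions

Over shape-regular tetrahedral meshes of the cube, with a sufficiently large penalty parameter, the worst-case $L^2$-exponent is $1$ for the obstacle problem and $1/2$ for its optimal control under quadratic growth. Neither smooth data nor local matching improves these exponents, and no choice among the discrete local solutions does.

The shape constant of our meshes grows as $\epsilon\to0$, and we do not determine the best exponent for a prescribed shape constant. We make no claim about two dimensions, quasi-uniform meshes, or problems with strict complementarity.

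## Appendix A. Proofs

*Proof of Lemma 4.1.* We follow Falk [9]. Let $u=S(z)$, let $y,\zeta$ be as in Theorem 2.1, and put $v=u_h-I_hu$. Since $I_hu$ is admissible,

$$\mathcal A(u_h,v)\le(z,v)=\mathcal A(u,v)-(\zeta,v).$$

Using $-v\le I_hy$ and $\zeta y=0$, we obtain

$$\mathcal A(v,v)\le\mathcal A(u-I_hu,v)+(\zeta,I_hy-y)\le Ch\|v\|_h+Ch^2 .$$

The claim follows from (4.1), the identity $[v]=[u_h]$, and the interpolation estimate for $u$. ∎

*Proof of Lemma 4.2.* The state $S_h(z)$ depends only on the $L^2$-projection of $z$ onto $\mathcal V_h$. Shrinking the orthogonal component lowers the cost, so local solutions lie in $\mathcal V_h$. On this space $F_h$ is continuous and coercive, which gives existence.

Controls $z\in\mathcal V_h$ correspond bijectively to families $(w_i,\zeta_i)$ satisfying (4.3), through

$$(z,v)=\mathcal A(w+I_hg,v)-\sum_i\zeta_iv_i\qquad\forall v\in\mathcal V_h .$$

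In these variables the cost is a quadratic polynomial. Its partial derivatives with respect to $w_i$ and $\zeta_i$ are $\Lambda_h(\phi_i)$ and $-\nu z_{h,i}$. At a local solution, the first vanishes if $w_i>0$, and the second vanishes if $\zeta_i>0$. Both are nonnegative if $w_i=\zeta_i=0$. This gives (4.5). ∎
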